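# The Price of Orthogonality: An Exact Logarithmic Law for Verifier Ensembles under the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

Process supervision relies on verifiers that have shortcuts of their own. Chen et al. (2026) argue that imperfect verification avoids "Joint Manifold Collapse" as long as failure modes are not aligned, and they recommend ensembles that maximize the angle between them. We determine how much protection an angle provides. Under the Information Bottleneck (IB) objective, collapse is governed by one number, the *adversarial size* of the ensemble, which equals $m$ for $m$ independent verifiers. We prove that $m$ orthogonal verifiers with failure rate $p\le 1/2$ have adversarial size at least $\log_{1/p}(1+m(1-p)/p)$. This value is attained whenever $(m-1)p$ is an integer. Thus 111 orthogonal verifiers with a 10% failure rate are worth exactly three independent ones in the worst case. The law extends to every angle. For $k$-wise independent failures, the worst case is $\lfloor k/2\rfloor\log_{1/p}(m/k)+O_p(k)$, whereas the best previous guarantee we know is $k$. The main tool is an optimal data processing inequality that involves neither alphabet sizes nor smallest probabilities.

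## 1 Introduction

Reasoning models are increasingly trained against learned verifiers. Each verifier errs in systematic ways, and the optimizer can learn those errors. A common remedy is to combine several verifiers whose errors differ.

Chen et al. (2026) place this remedy in an information-theoretic framework. They model training as an IB trade-off between predicting the reward and compressing the input. Their Remark 1 asserts that process supervision survives an imperfect verifier when the shortcuts of generator and verifier are not perfectly aligned. On this basis they advocate heterogeneous ensembles. The assertion is qualitative, and it leaves a question open: **how many independent verifiers is an ensemble with given angles worth, once a representation is optimized against it?**

Classical statistics suggests an answer. An average of $m$ errors with pairwise correlation $\rho$ has the variance of an average of $n_{\mathrm{eff}}=m/(1+(m-1)\rho)$ independent errors (Kish, 1965). We show that against an optimizer, the guaranteed number is a logarithm of $n_{\mathrm{eff}}$. Angles do not exclude a rare input on which every verifier fails, and a rare input takes few bits to describe. The difficult part is to prove that no other use of information, on any ensemble with these angles, is more efficient.

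We make three contributions.

- **The Angle Bound.** We find the optimal constant relating information about one shortcut to information about another, given the angle between them and a $\chi^2$ bound.
- **The Logarithmic Ensemble Law.** Every ensemble is worth at least $\log_{1/p}(1+n_{\mathrm{eff}}(1-p)/p)$ independent verifiers, and explicit ensembles attain this value.
- **The Value of Higher-Order Independence.** We solve the three-wise independent case exactly in the same sense. We determine the $k$-wise case up to an additive $O_p(k)$, uniformly in $k\le m$.

## 2 Related Work

### 2.1 Verifier Ensembles and Reward Hacking

Ensembles reduce overoptimization (Coste et al., 2024), although shared errors survive them (Eisenstein et al., 2023). Afrin and Shihab (2026) bound the error of selection among finitely many candidates using the covariance geometry of the evaluators. Han (2026) shows that correlation slows the reliability gains of verifier cascades. We allow every representation and every failure law with the given correlations.

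### 2.2 Information Contraction

The threshold at which a bottleneck begins to encode a variable is a strong data processing constant (Anantharam et al., 2013; Wu et al., 2019). It is at least the squared maximal correlation (Ahlswede and Gács, 1976).

The standard converses do not answer our question. Makur and Zheng (2015) divide by the smallest input probability, which can be arbitrarily small for an ensemble. The log-Sobolev route (Diaconis and Saloff-Coste, 1996; Miclo, 1997; see Caputo et al., 2024) cannot certify an adversarial size above two. Entropic independence follows from spectral bounds under external fields or pinnings (Anari et al., 2022; Jain et al., 2026), whereas angles describe a single measure. It is a known principle that a spectral gap and an integrability bound together give some entropy contraction; see Gao and Wang (2026) for a recent form. Theorem 1 gives the exact constant under a $\chi^2$ bound.

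### 2.3 Limited Independence

The closest result is Theorem 1 of Wang and Gohari (2026). In our terms, it says that $k$-wise independence guarantees adversarial size $k$, and that this is optimal when alphabets may be larger than $m$. For binary verdicts we show that the guarantee grows with $m$, and we determine how fast.

The largest probability that $k$-wise independent bits all equal one is well studied (Peled et al., 2011; Benjamini et al., 2012), as is their entropy (Gavinsky and Pudlák, 2016). Bounds on that probability correspond to testing our inequalities on a point mass. Our extremal examples are moment-matching laws of the kind used in that literature. Our contribution is the matching guarantee against every change of measure.

## 3 Preliminaries and Problem Formulation

All random variables take finitely many values. Logarithms without a base are natural, and $D$ is relative entropy. We repeatedly use the Gibbs formula
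$$D(\nu\|\mu)=\sup_\varphi\{\mathbb E_\nu\varphi-\log\mathbb E_\mu e^\varphi\}.$$

### 3.1 Verifiers and Failure Modes

Let $X$ be a problem together with a candidate reasoning step. Its causal feature $C$ is a function of $X$ and determines the correct verdict. Verifier $j\in\{1,\dots,m\}$ returns a binary verdict $R_j$, also a function of $X$. The verifiers have weights $w_j>0$ that sum to one.

**Definition 1 (Failure Modes).** The flag $F_j\in\{0,1\}$ indicates that $R_j$ is wrong. The *failure law* $\mu_c$ is the law of $F=(F_1,\dots,F_m)$ given $C=c$.

**Assumption 1 (Failure Rates).** For some $p\in(0,1/2]$, every failure law satisfies $p\le\Pr(F_j=1)\le1-p$ for all $j$.

**Definition 2 (Angles).** Let $\Sigma$ be the correlation matrix of a failure law. Thus $\Sigma_{ij}$ is the cosine of the angle between two centered flags. Set
$$n_{\mathrm{eff}}=1/\lambda_{\max}\big((\sqrt{w_iw_j}\,\Sigma_{ij})_{i,j}\big)\ge1 .$$

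With equal weights and $|\Sigma_{ij}|\le\rho$ for $i\ne j$, row sums give $n_{\mathrm{eff}}\ge m/(1+(m-1)\rho)$. For binary flags, orthogonality is the same as pairwise independence.

### 3.2 The Ensemble Bottleneck Objective

A representation $Z$ is a randomized function of $X$. Averaging the IB objective of Chen et al. over the verifiers gives
$$\mathcal L_\beta(Z)=-\sum_jw_jI(Z;R_j)+\beta I(X;Z).$$
They do not formally define joint collapse. We take it to mean that the causal representation can be improved by adding information about the verifiers' errors. Given $C$, the variables $R_j$ and $F_j$ determine each other, so
$$\mathcal L_\beta(C,Z)-\mathcal L_\beta(C)=\beta I(Z;X\mid C)-\sum_jw_jI(Z;F_j\mid C).\tag{1}$$

**Definition 3 (Joint Collapse and Adversarial Size).** *Joint collapse* occurs if (1) is negative for some $Z$. The *adversarial size* of a failure law $\mu$ is the largest number $\kappa(\mu)$ such that
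$$D(\nu\|\mu)\ge\kappa(\mu)\sum_jw_jD(\nu_j\|\mu_j)\qquad\text{for all }\nu\ll\mu,\tag{2}$$
where $\nu_j$ and $\mu_j$ are the marginals of $F_j$.

With equal weights, $\kappa=1$ for identical flags and $\kappa=m$ for independent flags. The next lemma is a standard equivalence (Anantharam et al., 2013; Beigi and Gohari, 2018).

**Lemma 1 (Collapse Threshold).** Joint collapse occurs if and only if $\beta<1/\min_c\kappa(\mu_c)$.

*Proof.* Apply (2) to the law of $F$ given $(Z,C)=(z,c)$, and average. Since $I(Z;F\mid C)\le I(Z;X\mid C)$, expression (1) is nonnegative when $\beta\ge1/\min_c\kappa(\mu_c)$.

Otherwise, choose $c$ and $\nu=f\mu$, where $\mu=\mu_c$, such that $\beta D(\nu\|\mu)<\sum_jw_jD(\nu_j\|\mu_j)$. Let $Z$ be binary with $\Pr(Z=1\mid X)=\varepsilon f(F)\mathbf 1\{C=c\}$. Given $C=c$ and $Z=0$, the density of $F$ is $1+O(\varepsilon)$. Hence (1) equals
$$\varepsilon\Pr(C=c)\Big[\beta D(\nu\|\mu)-\sum_jw_jD(\nu_j\|\mu_j)\Big]+O(\varepsilon^2),$$
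which is negative for small $\varepsilon$. ∎

From now on we fix one failure law. If all failure rates equal $p$, testing (2) on a point mass gives
$$\kappa(\mu)\le\log_{1/p}\frac1{\mu(1,\dots,1)}.\tag{3}$$

## 4 Theoretical Derivations and Proofs

We first treat two shortcuts at a given angle, then ensembles with given angles, and finally ensembles with higher-order independence.

### 4.1 Theorem 1: The Angle Bound

One may read $S$ below as the generator's shortcut and $Y$ as the verifier's. The least admissible $\theta$ is their squared maximal correlation. It is the squared cosine of the angle between the centered functions of $S$ and those of $Y$.

**Theorem 1 (Angle Bound).** Let $S$ and $Y$ have laws $\mu$ and $\pi$. Suppose that $0<\theta\le1$ and $B>0$ satisfy
$$\operatorname{Var}\big(\mathbb E[\varphi(Y)\mid S]\big)\le\theta\operatorname{Var}\varphi(Y)\ \text{ for all }\varphi,\qquad \chi^2(P_{Y|S=s}\|\pi)\le B\ \text{ for all }s.$$
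For $\nu\ll\mu$, let $\nu'$ be the law of $Y$ when $S\sim\nu$. Then
$$D(\nu\|\mu)\ge\lambda\,D(\nu'\|\pi),\qquad\lambda=\frac{\log(1+B/\theta)}{\log(1+B)}.$$
The constant is optimal whenever $\theta\le B$.

The last restriction loses nothing, because the squared maximal correlation is at most the average $\chi^2$ divergence.

The proof borrows three classical devices: comparison through truncated second moments (Hoeffding, 1963; Bentkus, 2004), the odds transformation of Marshall and Olkin (1997), and differentiation along a moving exponent (Gross, 1975).

*Proof.* Put $K=1+B$. For a real random variable $A$, write
$$q_A(v)=\Pr(A>v),\qquad a_A(v)=\mathbb E(A-v)_+,\qquad b_A(v)=\mathbb E(A-v)_+^2 .$$
Almost everywhere, $a_A'=-q_A$ and $b_A'=-2a_A$.

**Step 1: Dual form.** Let $V=\varphi(Y)$ and $U=\mathbb E[V\mid S]$. It suffices to prove
$$\tfrac1\lambda\log\mathbb Ee^{\lambda U}\le\log\mathbb Ee^V.\tag{4}$$
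Indeed, the Gibbs formula then gives $D(\nu\|\mu)\ge\lambda(\mathbb E_{\nu'}\varphi-\log\mathbb E_\pi e^\varphi)$, and we take the supremum over $\varphi$.

Fix $v$ and put $\xi=(V-v)_+$, so that $U\le v+\mathbb E[\xi\mid S]$. Cauchy–Schwarz and the $\chi^2$ bound give
$$U\le v+\sqrt{Kb_V(v)}.\tag{5}$$
The variance bound gives
$$
\begin{aligned}
b_U\big(v+(1-\theta)a_V(v)\big)&\le\mathbb E\big(\mathbb E[\xi\mid S]-(1-\theta)\mathbb E\xi\big)^2\\
&\le\theta\operatorname{Var}\xi+\theta^2(\mathbb E\xi)^2=\theta b_V(v)-\theta(1-\theta)a_V(v)^2 .
\end{aligned}\tag{6}
$$

**Step 2: Flattening the upper tail.** We construct a variable $A$ with maximum $H$, and a number $v_0<H$, such that:

1. $\Pr(A=H)\ge1/K$, and $A$ takes no value in $(v_0,H)$;
2. $a_A=a_V$ and $b_A=b_V$ on $(-\infty,v_0]$;
3. $U\le H$ and $\mathbb Ee^A\le\mathbb Ee^V$.

If $\Pr(V=\max V)\ge1/K$, take $A=V$ and choose $v_0$ just below the maximum.

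Otherwise, the continuous function $b_V/a_V^2$ tends to $1$ at $-\infty$ and exceeds $K$ just below $\max V$. Choose $v_0$ where it equals $K$, and put $H=v_0+Ka_V(v_0)$. Then (5) gives $U\le H$. Cauchy–Schwarz gives $q_V(v_0)\ge a_V(v_0)^2/b_V(v_0)=1/K$.

Obtain $A$ from $V$ by moving all the mass above $v_0$: send mass $1/K$ to $H$ and the rest to $v_0$. The moved mass keeps its first two moments, which proves property 2. Let $Q$ be the quadratic that agrees with $e^x$ at $v_0$ and is tangent to it at $H$. The interpolation remainder $e^x-Q(x)$ has the form $e^\zeta(x-v_0)(x-H)^2/6$. It is nonnegative for $x\ge v_0$ and vanishes at $v_0$ and $H$. Hence $\mathbb Ee^A\le\mathbb Ee^V$.

**Step 3: A dominating variable.** For $t\in(0,1]$, let $u_t(v)=v+(1-t)a_A(v)$. This is an increasing bijection of $\mathbb R$, with slope $1-(1-t)q_A(v)$. Define $A_t$ by
$$q_{A_t}(u_t(v))=\frac{t\,q_A(v)}{1-(1-t)q_A(v)}.$$
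Then $A_1=A$, and the atoms of $A_t$ are the images under $u_t$ of the atoms of $A$. The largest atom is $H$. Its mass is at least $1/L_t$, where $L_t=1+B/t$. Substituting $u=u_t(v)$ and integrating twice yields
$$q_{A_t}(u)\,du=t\,q_A(v)\,dv,\qquad a_{A_t}(u)=t\,a_A(v),\qquad b_{A_t}(u)=t\,b_A(v)-t(1-t)a_A(v)^2.\tag{7}$$

Put $u_0=u_\theta(v_0)<H$. By (6), (7) and property 2, we have $b_U\le b_{A_\theta}$ on $(-\infty,u_0]$. For $u\in[u_0,H]$ and $x\le H$,
$$(x-u)_+\le\frac{H-u}{H-u_0}(x-u_0)_+,$$
with equality on the support of $A_\theta$. This extends the comparison to $[u_0,H]$. Above $H$, both functions vanish. Since $e^{\lambda x}=\frac{\lambda^3}2\int(x-u)_+^2e^{\lambda u}\,du$, we obtain
$$\mathbb Ee^{\lambda U}\le\mathbb Ee^{\lambda A_\theta}.\tag{8}$$

**Step 4: An entropy inequality.** Write $\operatorname{Ent}(g)=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$. We claim that if the largest atom of $W$ has mass at least $1/L$, where $L>1$, then
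$$\mathcal E(W):=\mathbb Ee^W-\int e^vq_W(v)a_W(v)\,dv\ \ge\ \frac{1-1/L}{\log L}\operatorname{Ent}(e^W).\tag{9}$$

Let $W_-\le W_+$ be two independent copies of $W$, sorted. Then
$$q_W(v)a_W(v)=\tfrac12\mathbb E\big[\mathbf 1\{W_->v\}(W_-+W_+-2v)\big].$$
So the integral in (9) equals $\mathbb E[e^{W_-}(1+\frac12(W_+-W_-))]$. With $\delta(x,y)=x\log(x/y)-x+y\ge0$, this gives $\mathcal E(W)=\frac12\mathbb E\,\delta(e^{W_-},e^{W_+})$.

Let $g$ be the nonincreasing rearrangement of $e^W$ on $(0,1)$. Define
$$\Psi(s)=\int_0^s\delta(g(s),g(s'))\,ds',\qquad G(s)=\frac1s\int_0^sg .$$
Then $\mathcal E(W)=\int_0^1\Psi$. The function $\Psi$ vanishes on $(0,1/L)$. It is nondecreasing, because $\delta(\cdot,y)$ is nonnegative and decreasing on $(0,y]$.

The derivative of $\int_0^sg\log g-sG(s)\log G(s)$ is $\delta(g(s),G(s))$. Since $\delta$ is convex in its second argument,
$$\operatorname{Ent}(e^W)=\int_0^1\delta(g(s),G(s))\,ds\le\int_{1/L}^1\frac{\Psi(s)}s\,ds\le\frac{\log L}{1-1/L}\int_{1/L}^1\Psi .$$
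The last step is Chebyshev's integral inequality for oppositely monotone functions. This proves (9).

**Step 5: Moving the exponent.** For $\alpha>0$, (7) gives
$$\Phi(t,\alpha):=\mathbb Ee^{\alpha A_t}=\alpha t\int e^{\alpha u_t(v)}q_A(v)\,dv .$$
The integrand vanishes above $H$ and decays exponentially at $-\infty$, so we may differentiate under the integral. Using $\partial_tu_t=-a_A$ and (7),
$$t\,\partial_t\Phi=\Phi-\alpha^2\int e^{\alpha u}q_{A_t}(u)a_{A_t}(u)\,du=\mathcal E(\alpha A_t).$$

Set $\alpha_t=\log L_t/\log K$, $W_t=\alpha_tA_t$ and $N(t)=\alpha_t^{-1}\log\Phi(t,\alpha_t)$. We have $t\alpha_t'/\alpha_t=-(1-1/L_t)/\log L_t$. Therefore, by (9),
$$tN'(t)=\frac1{\alpha_t\Phi}\left[\mathcal E(W_t)-\frac{1-1/L_t}{\log L_t}\operatorname{Ent}(e^{W_t})\right]\ge0 .$$
Hence $N(\theta)\le N(1)=\log\mathbb Ee^A\le\log\mathbb Ee^V$. Since $\alpha_\theta=\lambda$, this and (8) prove (4).

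**Step 6: Optimality.** Take binary variables $S\le Y$ with $\Pr(S=1)=1/L_\theta$ and $\Pr(Y=1)=1/K$. Their squared correlation is $\theta$. The two $\chi^2$ divergences are $B$ and $\theta^2/B\le B$. The point mass at $S=1$ has $D(\nu\|\mu)=\log L_\theta$ and $D(\nu'\|\pi)=\log K$. ∎

**Implication.** For fixed $\theta$, the optimal constant tends to one as $B\to\infty$. A nonzero angle alone therefore guarantees no uniform improvement over ordinary data processing. For ensembles, the failure rates supply the missing bound $B$.

### 4.2 Theorem 2: The Logarithmic Ensemble Law

Define
$$\Lambda_p(n)=\log_{1/p}\Big(1+\frac{1-p}p\,n\Big).$$

**Theorem 2 (Logarithmic Ensemble Law).** Under Assumption 1, for all weights,
$$\kappa(\mu)\ge\Lambda_p(n_{\mathrm{eff}}).$$
Conversely, let $m\ge2$ and $\rho\in[0,1]$, and suppose that $(m-1)p(1-\rho)$ is an integer. Then equality holds for an equally weighted ensemble whose failure rates all equal $p$ and whose pairwise correlations all equal $\rho$.

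In particular, pairwise independent fair bits satisfy
$$\sum_{j=1}^mI(Z;F_j)\le\frac m{\log_2(m+1)}\,I(Z;F)\qquad\text{for every }Z,$$
and this constant is optimal for every odd $m$.

*Proof.* **Step 1: Sampling one verifier.** Take $S=F$ and $Y=(J,F_J)$, where $J\sim w$ is independent of $F$. Then $D(\nu'\|\pi)=\sum_jw_jD(\nu_j\|\mu_j)$, and
$$\chi^2(P_{Y|S=s}\|\pi)=\sum_j\frac{w_j}{\mu_j(s_j)}-1\le\frac{1-p}p .$$
Each $\varphi(j,F_j)$ is a constant plus a multiple $y_j$ of the standardized flag. Hence
$$\operatorname{Var}\big(\mathbb E[\varphi(Y)\mid S]\big)=\sum_{i,j}w_iw_jy_iy_j\Sigma_{ij}\le\frac1{n_{\mathrm{eff}}}\sum_jw_jy_j^2\le\frac{\operatorname{Var}\varphi(Y)}{n_{\mathrm{eff}}}.$$
Theorem 1 with $\theta=1/n_{\mathrm{eff}}$ and $B=(1-p)/p$ gives the lower bound.

**Step 2: A shared blind spot.** Put $\theta=(1+(m-1)\rho)/m$ and $L=1+(1-p)/(p\theta)$. With probability $1/L$, let every verifier fail. Otherwise, let a uniformly random set of $mp(1-\theta)=(m-1)p(1-\rho)$ verifiers fail.

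The failing fraction has mean $p$ and variance $p(1-p)\theta$. By exchangeability, every rate is $p$ and every pairwise correlation is $\rho$. Thus $n_{\mathrm{eff}}=1/\theta$, and (3) gives $\kappa\le\log_{1/p}L=\Lambda_p(n_{\mathrm{eff}})$. ∎

**Remark 1 (Other Ensemble Sizes).** For equal weights and fixed $p$ and $\rho$, the worst-case adversarial size is nondecreasing in $m$. To see this, apply (2) to each subensemble that omits one verifier, use data processing, and average. For orthogonal fair flags and even $m$, the worst case therefore lies between $\log_2(m+1)$ and $\log_2(m+2)$.

### 4.3 Theorem 3: The Value of Higher-Order Independence

We now ask what is gained by controlling more than pairs. Let $\kappa_k(m,p)$ be the infimum of $\kappa$ over equally weighted, $k$-wise independent ensembles of size $m$ with failure rate $p$.

**Theorem 3 (Higher-Order Law).** Fix $p\in(0,1/2]$.

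(a) For $m\ge3$, we have $\kappa_3(m,p)\ge1+\Lambda_p(m-1)$. Equality holds whenever $(m-2)p$ is an integer.

(b) For all $2\le k\le m$,
$$\kappa_k(m,p)=\lfloor k/2\rfloor\log_{1/p}(m/k)+O_p(k),$$
where the implied constant depends only on $p$.

*Proof.* Write $D_j=D(\nu_j\|\mu_j)$. In each construction below, we specify the number of failing verifiers and choose the failing set uniformly among sets of that size.

**Step 1: Three-wise independence.** Given $F_j$, the other flags are pairwise independent with rate $p$. The chain rule, Theorem 2 and convexity of relative entropy give
$$D(\nu\|\mu)\ge D_j+\frac{\Lambda_p(m-1)}{m-1}\sum_{i\ne j}D_i .$$
Averaging over $j$ proves the lower bound in (a).

For equality, put $\ell=1+(m-2)p$ and $L=1+(m-1)(1-p)/p$. Let the number of failures be $m$ with probability $p/L$, be $\ell$ with probability $(mp/\ell)(1-1/L)$, and be zero otherwise. These probabilities are valid because $\ell\ge mp$.

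Each flag has rate $p$. Given $F_j=1$, the other flags form the orthogonal ensemble of Theorem 2. Hence any $i\le3$ verifiers all fail with probability $p^i$, which is three-wise independence. Now (3) gives equality.

For part (b), put $r=\lfloor k/2\rfloor$ and $c_p=p(1-p)\log(1/p)/22$. Steps 2 and 3 prove
$$\kappa_k(m,p)\ge r\log_{1/p}(c_pm/r).\tag{10}$$
Theorem 2 covers $r=1$, and (10) is trivial when $c_pm\le r$. So assume that $r\ge2$ and $M:=(c_pm/r)^r>1$. Put $\kappa_0=\log_{1/p}M$.

**Step 2: Reduction to bounded densities.** Suppose that
$$\Delta(\nu):=\frac{\kappa_0}m\sum_jD(\nu_j\|\mu_j)-D(\nu\|\mu)>0 .$$
Let $\psi(s)=\prod_j(\nu_j(s_j)/\mu_j(s_j))^{\kappa_0/m}$, so that $\psi\le M$. The Gibbs formula gives $\log\mathbb E_\mu\psi\ge\Delta(\nu)>0$. Thus $\tilde\nu=\psi\mu/\mathbb E_\mu\psi$ has density at most $M$. Applying the Gibbs formula to each marginal gives
$$\Delta(\tilde\nu)\ge\mathbb E_{\tilde\nu}\log\psi-D(\tilde\nu\|\mu)=\log\mathbb E_\mu\psi>0 .$$
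It therefore suffices to prove $\Delta(f\mu)\le0$ for densities $f\le M$.

**Step 3: Bounding the marginal shifts.** Expectations in this step are under $\mu$. Put $d=D(f\mu\|\mu)=\mathbb E\,\delta(f,1)$ and $\gamma_j=\mathbb E[f(F_j-p)]$. We may assume $\gamma\ne0$. Let
$$W=\sum_j\frac{\gamma_j}{\|\gamma\|_2}(F_j-p),\qquad\text{so that}\qquad\|\gamma\|_2=\mathbb E[(f-1)W].$$
The first $2r$ moments of $W$ are the same as for independent flags. Symmetrization and Khintchine's inequality give $\mathbb EW^{2i}\le(2i-1)!!$ for $i\le r$. In particular, $\mathbb EW^{2r}\le r^r$.

Let $W^\circ$ be $W$ clipped to $[-2\sqrt r,2\sqrt r]$. For $i>r$, its moment of order $2i$ is at most $(4r)^{i-r}(2r-1)!!$. Thus $\mathbb E(W^\circ)^{2i}\le2^i(2i-1)!!$ for every $i$. Symmetrization gives
$$\mathbb Ee^{t(W^\circ-\mathbb EW^\circ)}\le\mathbb E\cosh(2tW^\circ)\le e^{4t^2}.$$
The Gibbs formula, optimized over $t$, now yields $\mathbb E[(f-1)W^\circ]\le4\sqrt d$.

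For the remainder, let $\omega(x)=e^r$ when $x\le e^r$, and $\omega(x)=x/\log x$ otherwise. Then
$$(x-1)^2\le2\,\omega(x)\,\delta(x,1).$$
In the first range this follows from Taylor's theorem. In the second it follows from $\delta(x,1)\ge\frac12x\log x$, valid for $x\ge e^2$. Cauchy–Schwarz gives
$$\big(\mathbb E[(f-1)(W-W^\circ)]\big)^2\le2d\;\mathbb E\big[\omega(f)W^2\mathbf 1\{W^2>4r\}\big].$$

The event $f\le e^r$ contributes at most $e^r(4r)^{1-r}r^r=4r(e/4)^r\le4$ to the last expectation. On $[e^r,\infty)$, the function $x^{1/r}/\log x$ is increasing. By Hölder's inequality, the event $f>e^r$ therefore contributes at most
$$\frac{M^{1/r}}{\log M}\,\mathbb E[f^{1-1/r}W^2]\le\frac{rM^{1/r}}{\log M}=:\Gamma .$$
Since $\Gamma\ge e$, we obtain $\|\gamma\|_2^2\le32d+4d(4+\Gamma)\le22\,\Gamma d$. Finally, $D_j\le\gamma_j^2/(p(1-p))$, so
$$\frac{\kappa_0}m\sum_jD_j\le\frac{22\,rM^{1/r}}{mp(1-p)\log(1/p)}\,d=d .$$
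This proves (10).

**Step 4: A matching ensemble.** If $m\le144r$, independent flags give $\kappa_k\le m=O(k)$, which suffices. Otherwise, put $h=\lceil\sqrt{m/r}\rceil$ and
$$x_{s,i}=\lceil mp\rceil+s+ih,\qquad 0\le s<h,\quad0\le i\le2r .$$
These integers are distinct and lie in $[mp,\,mp+6\sqrt{mr}]\subset(0,m)$.

For each $s$, consider the $2r+3$ points $0,x_{s,0},\dots,x_{s,2r},m$. Give each point $x$ its divided-difference weight $1/\prod_{y\ne x}(x-y)$. The resulting signed measure annihilates polynomials of degree at most $2r+1$, and its weights at $0$ and $m$ are positive. Rescale it to have weight one at $m$. Its weight at $x_{s,i}$ then has absolute value at most
$$\frac m{x_{s,i}}\cdot\frac{m^{2r}}{h^{2r}\,i!\,(2r-i)!}\le\frac1p\Big(\frac{e^2m}r\Big)^r .$$
Let $\sigma$ be the average of these $h$ measures. At the interior points, averaging divides this bound by $h$.

Let $\mathrm{Bin}$ be the binomial law with parameters $m$ and $p$. For $0<x<m$, the standard entropy bound on binomial coefficients (MacWilliams and Sloane, 1977, Ch. 10) gives
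$$\mathrm{Bin}(x)\ge(2m)^{-1/2}\exp\big(-mD(\mathrm{Ber}(x/m)\|\mathrm{Ber}(p))\big).$$
At each $x_{s,i}$, this is at least $(2m)^{-1/2}e^{-36r/(p(1-p))}$. Hence $\mathrm{Bin}+\varepsilon\sigma$ is a probability law for
$$\varepsilon=\frac p{\sqrt{2r}}\;e^{-36r/(p(1-p))}\Big(\frac r{e^2m}\Big)^r .$$

Draw the number of failures from this law. Its first $2r+1$ factorial moments are binomial, so any $i\le2r+1$ verifiers all fail with probability $p^i$. The flags are therefore $k$-wise independent. All verifiers fail with probability at least $\varepsilon$, so (3) gives
$$\kappa_k(m,p)\le r\log_{1/p}(m/r)+O_p(r).$$
Since $2r\le k\le3r$, this and (10) prove (b). ∎

## 5 Numerical Illustration

### 5.1 Exact Worst-Case Values

Table 1 evaluates Theorem 2 at parameters where equality is attained. These values are computed from the formula; we ran no experiments.

| Failure rate $p$ | Correlation $\rho$ | Verifiers $m$ | $n_{\mathrm{eff}}$ | Worst-case $\kappa$ |
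|---|---|---|---|---|
| 0.5 | 0 | 1023 | 1023 | 10 |
| 0.1 | 0 | 11 | 11 | 2 |
| 0.1 | 0 | 111 | 111 | 3 |
| 0.1 | 0 | 1111 | 1111 | 4 |
| 0.01 | 0 | 101 | 101 | 2 |
| 0.1 | 0.1 | 101 | 9.18 | 1.92 |

*Table 1: Ensemble size as measured by variance and by resistance to optimization.*

### 5.2 Discussion: What Orthogonality Guarantees

By Lemma 1, $\lceil1/\beta\rceil$ independent verifiers prevent joint collapse. Orthogonal verifiers are guaranteed to prevent it once
$$m\ge\frac p{1-p}\big(p^{-1/\beta}-1\big).$$
Among sizes for which $(m-1)p$ is an integer, this exponential requirement is also necessary for a guarantee.

The gain from collapse can be large. Let the flags be the $m=2^n-1$ nonzero parities of $n$ fair shortcut bits that are independent of $C$. These flags are exactly orthogonal. Storing the $n$ bits predicts every error and lowers the objective by $(1-\beta n)\log2$.

Positive correlation imposes a ceiling at every ensemble size. Let all verifiers fail with probability $(1+(1-p)/(p\rho))^{-1}$, and otherwise let them fail independently at rate $p(1-\rho)$. The rates are $p$ and the correlations are $\rho$. By (3), $\kappa\le\Lambda_p(1/\rho)$ for every $m$.

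## 6 Conclusion

Separating failure modes does protect against joint collapse, as Chen et al. suggested, but the guaranteed protection is only logarithmic in the classical effective sample size. Three-wise independence adds about one verifier to this guarantee. Each further pair of orders adds one logarithm, to leading order. In every case, a single shared blind spot matches the guarantee, either exactly or within the stated error. Evaluations of verifier ensembles should therefore examine joint failures as well as pairwise angles.

## Limitations

**Model.** The IB objective is a surrogate for training, and Definition 3 is one formalization of joint collapse. We do not analyze gradient dynamics.

**Worst case.** A particular ensemble may exceed the guarantee by a wide margin. Also, $\kappa$ measures the cost of learning errors. It does not measure the harm they cause.

**Exactness.** The guarantees hold for all sizes, but equality is proved only under the stated integrality conditions. For $k\ge4$, the additive $O_p(k)$ term remains undetermined.

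## References

- F. Afrin and I. F. Shihab. 2026. Evaluator ensembles under reward hacking: Covariance geometry and finite-search guarantees. arXiv:2608.08002.
- R. Ahlswede and P. Gács. 1976. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.* 4.
- V. Anantharam, A. Gohari, S. Kamath, and C. Nair. 2013. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.
- N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. 2022. Entropic independence: Optimal mixing of down-up random walks. *STOC*.
- S. Beigi and A. Gohari. 2018. Φ-entropic measures of correlation. *IEEE Trans. Inf. Theory* 64.
- I. Benjamini, O. Gurel-Gurevich, and R. Peled. 2012. On k-wise independent distributions and Boolean functions. arXiv:1201.3261.
- V. Bentkus. 2004. On Hoeffding's inequalities. *Ann. Probab.* 32.
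- P. Caputo, Z. Chen, Y. Gu, and Y. Polyanskiy. 2024. Entropy contractions in Markov chains: Half-step, full-step and continuous-time. arXiv:2409.07689.
- Z. Chen, Y. Zhang, W. Geng, Z. Ding, and Y. Sun. 2026. The paradox of outcome optimization: A causal information-theoretic bound on reasoning shortcuts in LLMs. arXiv:2606.00674.
- T. Coste, U. Anwar, R. Kirk, and D. Krueger. 2024. Reward model ensembles help mitigate overoptimization. *ICLR*.
- P. Diaconis and L. Saloff-Coste. 1996. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* 6.
- J. Eisenstein et al. 2023. Helping or herding? Reward model ensembles mitigate but do not eliminate reward hacking. arXiv:2312.09244.
- L. Gao and L. Wang. 2026. Complete entropy contraction from conditional hyperboundedness. arXiv:2610.35863.
- D. Gavinsky and P. Pudlák. 2016. On the joint entropy of d-wise-independent variables. *Comment. Math. Univ. Carolin.* 57.
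- L. Gross. 1975. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.
- J. Han. 2026. Partially correlated verifier cascades in LLM harnesses. arXiv:2607.13918.
- W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- V. Jain, H. T. Pham, and T.-D. Vuong. 2026. Entropic independence via sparse localization. arXiv:2604.10902.
- L. Kish. 1965. *Survey Sampling*. Wiley.
- F. J. MacWilliams and N. J. A. Sloane. 1977. *The Theory of Error-Correcting Codes*. North-Holland.
- A. Makur and L. Zheng. 2015. Linear bounds between contraction coefficients for f-divergences. arXiv:1510.01844.
- A. W. Marshall and I. Olkin. 1997. A new method for adding a parameter to a family of distributions with application to the exponential and Weibull families. *Biometrika* 84.
- L. Miclo. 1997. Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies. *Séminaire de Probabilités XXXI*.
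- R. Peled, A. Yadin, and A. Yehudayoff. 2011. The maximal probability that k-wise independent bits are all 1. *Random Structures Algorithms* 38.
- C. Wang and A. Gohari. 2026. Ribbons from independence structure: Hypercontractivity, Φ-mutual information, and matrix Φ-entropy. arXiv:2601.18516.
- T. Wu, I. Fischer, I. L. Chuang, and M. Tegmark. 2019. Learnability for the information bottleneck. arXiv:1907.07331.
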